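\documentclass[runningheads]{llncs}
\usepackage{times,mathtools,amssymb,enumitem,algorithm,algpseudocode,etoolbox}
\AtEndEnvironment{proof}{\phantom{}\qed}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\proxi}{\mathcal{P}_\cK}
\newcommand{\Grad}{\mathcal{G}_\cK}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Zeroth-Order Nonconvex Optimisation over the $\ell_1$ Ball:
Nearly Tight Bounds for the Euclidean Gradient Map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nearly Tight Bounds over the $\ell_1$ Ball}
\institute{}
\maketitle

\begin{abstract}
Shao and Albayrak showed that $\cO(\ln d/\epsilon^4)$ two-point queries make the gradient map of an entropy-like mirror step small. We determine how far this rate extends to the usual Euclidean gradient map. The decision set is an $\ell_1$ ball of radius $D$, the regulariser is convex and separable, and the sample functions are $G$-Lipschitz and $L$-smooth in the Euclidean norm. We take $G\geq LD$, allow the objective to vary by at least $LD^2$, and consider dimensions $d\geq(G/\epsilon)^{13}$. Up to factors logarithmic in $d$ and $1/\epsilon$, making the Euclidean norm of the map at most $\epsilon$ takes $\epsilon^{-6}$ two-point queries. With four points per sample, and even with exact function values, it takes $\epsilon^{-5}$ queries. For the $\ell_q$ norm of the map, $2\leq q\leq\infty$, the two exponents are $\max\{4,3+\frac{3}{q-1}\}$ and $3+\frac{2}{q-1}$. Thus the exponent $4$ survives under two-point feedback exactly when $q\geq4$. The lower bounds hold for all randomised algorithms. They rest on a binary counter that fits a chain of $\Omega(\epsilon^{-2})$ links into an $\ell_1$ ball of fixed radius.
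\end{abstract}

\section{Introduction}
We consider the problem
\begin{equation}
\min_{x\in\cK}\{F(x)\coloneqq f(x)+h(x)\},\qquad f(x)=\Ex_\xi[f(x;\xi)],
\end{equation}
where $f$ is smooth, possibly nonconvex and accessible only through values of its samples, $h$ is a known convex function, and $\cK\subseteq\Rd$ is an $\ell_1$ ball. Problems of this kind arise when a sparse attack on a black-box model, or a sparse explanation of it, is sought \cite{ead,cem}.

For samples that are Lipschitz and smooth in the Euclidean norm, Shao and Albayrak \cite{sa} combine Rademacher directions with an entropy-like mirror step and obtain the oracle complexity $\cO(\ln d/\epsilon^4)$. They compare it with the $\cO(d/\epsilon^4)$ of zeroth-order proximal stochastic gradient descent (ZO-PSGD) \cite{glz,lan}. The two bounds certify different things. Each measures the length of the method's own step, and the entropy-like step is very short in coordinates close to zero (Remark~\ref{rem:measure}). This raises the question of whether any method attains $\ln d/\epsilon^4$ for the Euclidean gradient map used by ZO-PSGD.

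The usual lower bound constructions do not answer it. They force an algorithm through a chain of $\epsilon^{-2}$ orthogonal links of length $\epsilon$, and the end of such a chain lies far outside any fixed $\ell_1$ ball. Links that are expensive to find from function values are worse still, because they are dense: one link with $\epsilon^{-2}$ nonzero coordinates already uses up the radius.

The main contribution of this paper is a construction that overcomes both obstacles, together with algorithms that match the resulting bounds. A binary tree records the progress along the chain in few coordinates, so that every finished link can be erased and its share of the radius reused. Table~\ref{tab} lists the exponents. For the Euclidean norm of the map, the guarantee of ZO-PSGD costs $\epsilon^{-6}$ two-point queries once the dependence on $d$ is required to be polylogarithmic. Neither variance reduction nor removing the noise altogether brings this below $\epsilon^{-5}$. If the same map is measured in $\ell_q$, the exponent $4$ is attainable with two points if and only if $q\geq4$, and with four points or exact values if and only if $q\geq3$.

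\begin{table}[t]
\centering
\caption{The exponent $\gamma$ in the complexity $\epsilon^{-\gamma}$ of making the $\ell_q$ norm of the Euclidean gradient map at most $\epsilon$. The entries hold up to logarithms in $d$ and $1/\epsilon$, under Assumptions~\ref{asp:f} and~\ref{asp:K}, for fixed $G,L,D,B$ and $d\geq(G/\epsilon)^{13}$ (Theorems~\ref{thm:lower}--\ref{thm:four}).}
\label{tab}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c}
\hline
Oracle & $q=2$ & $2\leq q\leq4$ & $4\leq q\leq\infty$\\
\hline
two points per sample & $6$ & $3+\frac{3}{q-1}$ & $4$\\[2pt]
four points per sample, or exact values & $5$ & $3+\frac{2}{q-1}$ & $3+\frac{2}{q-1}$\\[2pt]
\hline
\end{tabular}
\end{table}

Section~\ref{sec2} discusses earlier work. Section~\ref{sec3} proves the lower bounds, Section~\ref{sec4} gives the algorithms, and Section~\ref{sec5} lists what remains open. The more technical proofs are in the appendix.

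\section{Related Work}
\label{sec2}
Zeroth-order methods with a weak dependence on $d$ were developed under sparsity assumptions in \cite{wang,bg,ly}. The bound of \cite{sa} needs no sparsity of the gradients, and variance reduction improves it to $\tilde\cO(\ln^2d/\epsilon^3)$ for the same mirror gradient map \cite{ssa}. With stochastic gradients, Xie, Bi and Liu \cite{xbl} obtain $\cO(\ln d/\epsilon^4)$ and $\cO((\ln d)^{2/3}/\epsilon^{10/3})$ for a residual in the maximum norm, by penalising or constraining the $\ell_1$ length of a step. Our algorithms use a penalty of this type, the estimator of \cite{sa}, and the recursive estimates of SPIDER \cite{spider}. Chen, Li and So \cite{cls} observed that Bregman measures of stationarity can be small at points that are far from stationary.

Lower bounds for two-point feedback in convex problems are due to Duchi et al.\ \cite{duchi}. Chains for nonconvex problems, and the radial map that bounds the queries, come from Carmon et al.\ \cite{carmon}; see \cite{arjevani} for stochastic gradients. The closest results are the recent zeroth-order bounds $\Omega(d/\epsilon^4)$ of Zhang et al.\ \cite{zhang}, on a Euclidean ball whose radius grows like $1/\epsilon$, and of Xia and Yuan \cite{xia}, on $\Rd$. The latter also prove $\Omega(d/\epsilon^2)$ for exact values, and use recursive chains to improve the dependence on the initial gap. We share with these papers the plan of charging an estimation cost at each link against an oracle that hides later links. Their instances do not fit into a fixed $\ell_1$ ball, where no bound linear in $d$ can hold for large $d$. Our cost per link is a variant of the adaptive sensing bound of Arias-Castro, Cand\`es and Davenport \cite{acd}. Masking a sparse vector against exact measurements by a fixed Gaussian vector is standard in sparse recovery \cite{pw}. We know of no earlier lower bound in the present setting with an exponent above $4$.

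\section{Lower Bounds and Analysis}
\label{sec3}
We first fix the model, then build a noise-free chain, and finally make each of its links expensive. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{The Euclidean Gradient Map}
The following assumptions are a special case of those in \cite[Theorem~1]{sa}, so our lower bounds also apply to the class studied there.
\begin{assumption}
\label{asp:f}
Every $f(\cdot;\xi)$ is $G$-Lipschitz and has an $L$-Lipschitz gradient on $\Rd$ with respect to $\norm{\cdot}_2$.
\end{assumption}
\begin{assumption}
\label{asp:K}
We have $\cK=\{x:\norm{x}_1\leq D\}$, $h(x)=\sum_ih_i(x_i)$ with convex $h_i:\mathbb{R}\to\mathbb{R}$, and $F(x)\in[0,B]$ on $\cK$. The constants satisfy $G\geq LD$ and $B\geq LD^2$.
\end{assumption}
The elastic net is an example of such an $h$. In a \emph{two-point call}, the algorithm chooses two points of $\Rd$, a fresh $\xi$ is drawn, and the values of $f(\cdot;\xi)$ at both points are returned. Four-point calls are defined in the same way. An instance has \emph{exact values} if $f(\cdot;\xi)=f$; we then count single evaluations. Define
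\[
\proxi(x,g,\eta)=\arg\min_{y\in\cK}\,\inner{g}{y}+h(y)+\tfrac{\eta}{2}\norm{y-x}_2^2,
\]
\[
\Grad(x,g,\eta)=\eta(x-\proxi(x,g,\eta)),\qquad \cG(x)=\Grad(x,\nabla f(x),L).
\]
Throughout, $q\in[2,\infty]$ and $p=q/(q-1)\in[1,2]$. A point $x\in\cK$ is \emph{$(\epsilon,q)$-stationary} if $\norm{\cG(x)}_q\leq\epsilon$. We ask for such a point with probability $2/3$. By Markov's inequality, our lower bounds also hold for the mean square criterion. Note that $\norm{\cG(x)}_1\leq2LD$.

\begin{remark}
\label{rem:measure}
In \cite{sa}, the quadratic term is replaced by the Bregman divergence of $\phi(x)=\sum_i((\abs{x_i}+\frac1d)\ln(d\abs{x_i}+1)-\abs{x_i})$. For $h=0$ and $\norm{g}_2\leq G$, the unconstrained step from the origin moves coordinate $i$ by $(e^{\abs{g_i}/\eta}-1)/d$. Its $\ell_1$ length is at most $e^{G/\eta}G/(\eta\sqrt d)$. For fixed $\eta$ and large $d$, the origin is therefore nearly stationary in that measure whatever $f$ is. In particular, our bounds do not contradict \cite{sa}.
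\end{remark}

The first lemma, proved in the appendix, collects the properties of the map that we need.
\begin{lemma}
\label{lem:map}
Let $\cK$ and $h$ be as in Assumption~\ref{asp:K}, $x\in\cK$, $g,g'\in\Rd$ and $\eta>0$.
\begin{enumerate}[label=\alph*)]
\item $\norm{\Grad(x,g,\eta)-\Grad(x,g',\eta)}_\infty\leq2\norm{g-g'}_\infty$.
\item $\norm{\Grad(x,g,\eta)-\Grad(x,g',\eta)}_2^2\leq2\eta D\norm{g-g'}_\infty$. This also holds for every convex $h$ and every closed convex subset of the ball.
\item If $h=0$ and $\eta\geq1$, then $\norm{\Grad(x,g,1)}_q\leq2\norm{\Grad(x,g,\eta)}_q$.
\end{enumerate}
\end{lemma}

\subsection{A Long Chain in a Small $\ell_1$ Ball}
Until Theorem~\ref{thm:lower}, we have $h=0$ and $\cK$ has radius $R$. The parameters are the number of links $N=2^H$, an integer $n\geq1$ and a length $k$. They satisfy
\begin{equation}
\label{eq:par}
\alpha=n^{-1/q},\qquad C_1n\alpha^2\leq k\leq N,\qquad n\alpha\leq\sqrt{kN},\qquad R=C_2\sqrt{kN},
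\end{equation}
where $C_1$ and $C_2$ are large absolute constants. Note that $n\alpha^2\geq1$.

\paragraph{Scalar functions.}
Fix a nondecreasing $C^2$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix an odd $C^2$ function $\tau$ with $\tau(s)=s$ on $[-1,1]$, $0\leq\tau'\leq1$, and $\tau'=0$ outside $[-2,2]$. Put $\varphi=4+2\tau$, so that $0\leq\varphi\leq8$ and $\varphi'=2$ on $[-1,1]$. We take $C_1=32\norm{\psi'}_\infty\geq32$. For $0<\mu\leq1\leq r$ let
\[
\omega_{\mu,r}(s)=\int_0^s\psi(2u-1)\,(2+\mu u)\,\psi(3-u/r)\,du .
\]
This function vanishes for $s\leq\frac12$ and has derivative $2+\mu s$ on $[1,2r]$. Moreover,
\[
0\leq\omega_{\mu,r}\leq6r+9\mu r^2,\qquad 0\leq\omega_{\mu,r}'\leq2+3\mu r,\qquad \abs{\omega_{\mu,r}''}\leq C.
\]

\paragraph{Hidden coordinates.}
The instance hides single coordinates of $x$, written $t_1,\dots,t_N$ and $\theta_1,\dots,\theta_{N-1}$, and sets $S_1,\dots,S_N$ of $n$ coordinates each. For now all these positions are distinct. Put $\theta_N=0$ and
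\[
\bar x_i=\alpha\tau(x_i/\alpha),\qquad \chi_j=\psi(t_j/k-1),\qquad z_j=\frac1n\sum_{i\in S_j}\psi(2x_i/\alpha-1).
\]
Link $j$ works as follows. The coordinate $t_j$ is pulled beyond $2k$. This switches on a slope of order $\alpha$ in the coordinates of $S_j$. Once most of them have moved, $\theta_j$ is pulled, and it activates link $j+1$.

\paragraph{The counter.}
Take the complete binary tree with leaves $1,\dots,N$ from left to right. Node $j<N$ is the lowest common ancestor of leaves $j$ and $j+1$. For heights $l=1,\dots,H$ set
\[
r_l=\sqrt{k2^l},\quad \mu_l=2^{(l-H)/4},\quad M_0=31k,\quad M_l=2M_{l-1}+6r_l+9\mu_lr_l^2 .
\]
Then $M_l/r_l^2=31+\sum_{i=1}^l(6/r_i+9\mu_i)\leq C$. Each vertex receives a value. If node $j$ has height $l$, and its left and right children have values $V_-$ and $V_+$, put $\lambda_j=\psi(\theta_j/r_l-1)$ and
\begin{align}
V_{\text{leaf }j}&=\varphi(t_j)+\omega_{1/k,k}(t_j)+\psi(2z_j-\tfrac12)\,\varphi(\theta_j),\label{eq:leaf}\\
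V_{\text{node }j}&=\omega_{\mu_l,r_l}(\theta_j)+(1-\lambda_j)V_-+\lambda_j(M_{l-1}+V_+).\label{eq:node}
\end{align}
By induction, values at height $l$ lie in $[0,M_l]$. Once $\theta_j\geq2r_l$, the whole left subtree is replaced by a constant, and its coordinates may return to zero. One coordinate of size about $2^{l/2}\sqrt k$ thus stands for $2^{l-1}$ finished links.

Let $V$ be the value of the root. Assign to each single hidden coordinate $i$ a weight $\mu(i)$, equal to $1/k$ for $t_j$ and to $\mu_l$ for a node of height $l$. Define
\begin{equation}
\label{eq:f0}
\begin{gathered}
W=\sum_{j=1}^N\chi_j\Big(4n\alpha^2+2\alpha\sum_{i\in S_j}\bar x_i\Big),\qquad
U=\sum_{i\text{ single}}\frac{1-\mu(i)}{2}(x_i-1)_+^2,\\
\Psi=V+W+U,\qquad f_0(x)=\tfrac12\norm{x}_2^2-\Psi(x).
\end{gathered}
\end{equation}
The quadratic term pulls unused coordinates to zero, and $U$ weakens this pull on the coordinates that must travel far. The next lemma is proved in the appendix.
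\begin{lemma}
\label{lem:smooth}
The gradient of $f_0$ is $C$-Lipschitz with respect to $\norm{\cdot}_2$. Moreover, $f_0(0)=-4$ and $\norm{\nabla f_0(0)}_2=2$.
\end{lemma}

It is convenient to read \eqref{eq:node} as a random walk that starts at the root and turns right at node $j$ with probability $\lambda_j$. Let $\pi_j$ and $\hat\pi_j$ be the probabilities that it visits leaf $j$ and node $j$. Then $\pi_j\leq\hat\pi_j$, and the probabilities at each height sum to one. For a node $j$ of height $l$, the chain rule gives
\begin{equation}
\label{eq:dtheta}
\begin{split}
\frac{\partial V}{\partial\theta_j}={}&\hat\pi_j\Big(\omega'_{\mu_l,r_l}(\theta_j)+\frac{\psi'(\theta_j/r_l-1)}{r_l}(M_{l-1}+V_+-V_-)\Big)\\
&+\pi_j\,\psi(2z_j-\tfrac12)\,\varphi'(\theta_j)\ \leq\ Cr_l\hat\pi_j .
\end{split}
\end{equation}
For $j\leq N$ and $i\in S_j$, it gives
\begin{equation}
\label{eq:drest}
\begin{gathered}
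\frac{\partial V}{\partial t_j}=\pi_j\big(\varphi'(t_j)+\omega'_{1/k,k}(t_j)\big)\leq7\pi_j,\qquad
\frac{\partial V}{\partial x_i}\leq\frac{C\pi_j}{n\alpha},\\
\frac{\partial W}{\partial t_j}\leq\tfrac14\mathbf 1[t_j>k],\qquad
\frac{\partial W}{\partial x_i}=\chi_j\,\alpha\,\varphi'(x_i/\alpha).
\end{gathered}
\end{equation}
All these derivatives, and all their summands, are nonnegative. They show that there is no stationary point before the end of the chain, not even on the boundary of $\cK$.

\begin{lemma}
\label{lem:end}
If $x\in\cK$ and $\norm{\Grad(x,\nabla f_0(x),1)}_q\leq\frac12$, then $t_N>2k$ and $z_N\geq\frac34$.
\end{lemma}
\begin{proof}
Let $y$ be the projection of $\nabla\Psi(x)$ onto $\cK$, so that $\norm{x-y}_q\leq\frac12$. The projection is a soft threshold and $\nabla\Psi\geq0$. Hence $0\leq y\leq\nabla\Psi(x)$ coordinatewise, and $y=\nabla\Psi(x)$ if $\norm{y}_1<R$.

We first show that $\norm{y}_1<R$. For a single hidden coordinate $i$ with weight $\mu$, we claim
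\[
\partial_i(U+W)=(1-\mu)(x_i-1)_++\partial_iW\leq(1-\mu)y_i .
\]
If $\partial_iW=0$, this follows from $(x_i-1)_+\leq y_i$. Otherwise $x_i=t_j>k$ and $\mu\leq\frac12$, and it follows from $x_i-1\leq y_i-\frac12$ and $\partial_iW\leq\frac14$. Consequently $y_i\leq\partial_iV/\mu$.

By \eqref{eq:dtheta}, the nodes contribute at most $C\sum_lr_l/\mu_l\leq C\sqrt{kN}$ to $\norm{y}_1$. By \eqref{eq:drest}, the coordinates $t_j$ contribute at most $7k$. If $\chi_j>0$, the entry of $y$ at $t_j$ exceeds $k/2$, so there are at most $14$ such $j$. The sets $S_j$ therefore contribute at most $28n\alpha+C/\alpha\leq Cn\alpha$. All other entries of $y$ vanish. By \eqref{eq:par}, $\norm{y}_1<R$ if $C_2$ is large enough.

It follows that $\norm{\nabla f_0(x)}_q=\norm{x-y}_q\leq\frac12$. For a single hidden coordinate $i$ with weight $\mu$, we have $\partial_if_0\leq x_i-(1-\mu)(x_i-1)_+-\partial_iV$. This has two consequences, since in each excluded case we would get $\partial_if_0\leq-1$.
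\begin{enumerate}[label=(\roman*)]
\item If $\partial_iV\geq\omega'_{\mu,r}(x_i)$, then $x_i\notin[1,2r]$.
\item If $\partial_iV\geq\varphi'(x_i)$, then $x_i>1$.
\end{enumerate}
By (i) and \eqref{eq:dtheta}, a node visited with probability one has either $\theta_j<1$ and $\lambda_j=0$, or $\theta_j>2r_l$ and $\lambda_j=1$. So the walk is deterministic and ends in some leaf $j$. Applying (i) and (ii) to $t_j$ gives $t_j>2k$, and thus $\chi_j=1$.

Every $i\in S_j$ with $x_i\leq\alpha$ now satisfies $\partial_if_0\leq x_i-\alpha\varphi'(x_i/\alpha)\leq-\alpha$. There are at most $(2\alpha)^{-q}\leq n/4$ such indices, and none if $q=\infty$. Hence $z_j\geq\frac34$. If $j<N$, then \eqref{eq:dtheta} and (ii) give $\theta_j>1$. But the walk turned left at node $j$, so $\theta_j<1$. Therefore $j=N$.
\end{proof}

Next we describe what a function value can reveal. The \emph{$j$-censored} value of a formula is obtained by replacing each $t_i$ with $i>j$, and each $\theta_i$ with $i\geq j$, by its minimum with $\frac12$. The quantities $\norm{x}_2$, $\bar x$, $z_i$ and inner products with $x$ are left unchanged. We call $x$ \emph{$j$-early} if one of the replaced numbers exceeds $\frac12$. Let $\cI_j$ consist of the positions of $t_1,\dots,t_j$ and $\theta_1,\dots,\theta_{j-1}$ and the sets $S_1,\dots,S_{j-1}$.

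\begin{lemma}
\label{lem:chain}
The $j$-censored value of $f_0(x)$ is determined by $x$, $\cI_j$, $S_j$ and the position of $\theta_j$. If $z_j\leq\frac14$, it equals $-2\alpha\chi_j\inner{\mathbf 1_{S_j}}{\bar x}$ plus a function of $x$ and $\cI_j$. Both statements remain true if hidden positions coincide.
\end{lemma}
\begin{proof}
After censoring, every node $i\geq j$ has $\lambda_i=0$ and a vanishing $\omega$ term. Reaching a leaf $i>j$ requires a right turn at node $i-1$, so these leaves do not contribute. Also $\chi_i=0$ for $i>j$, and the censored coordinates contribute nothing to $U$. The only remaining occurrences of $S_j$ and $\theta_j$ are the $j$th term of $W$ and the last term of \eqref{eq:leaf}. The latter vanishes if $z_j\leq\frac14$.
\end{proof}

\subsection{Two Points and Exact Values}
We now add noise that masks the sets $S_j$. Let $\sigma\geq R$ exceed a sufficiently large absolute constant. Define the radial map $\rho(x)=\sigma\tau(\norm{x}_2/\sigma)\,x/\norm{x}_2$, with $\rho(0)=0$. It is the identity on $\cK$ and takes values in the Euclidean ball of radius $2\sigma$.

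In the \emph{two-point model}, the sample function is $\tilde f(\rho(x);\xi)$, where $\xi=(w,\zeta_0,\dots,\zeta_N)$ and
\begin{equation}
\label{eq:two}
\tilde f(x;\xi)=f_0(x)+\inner{w}{x}+\zeta_0+\sum_{j=1}^N\zeta_j\chi_j .
\end{equation}
The variables $w\sim\mathcal N(0,\frac{\sigma^2}{d}I)$ and $\zeta_j\sim\mathcal N(0,\frac{\sigma^4}{d})$ are independent and conditioned on $\norm{w}_2\leq2\sigma$ and $\abs{\zeta_j}\leq1$. By symmetry, the mean is $f=f_0\circ\rho$.

In the \emph{exact model}, we require $k=N$ and $\sigma=R$. The function is $f=\tilde f\circ\rho$, where
\begin{equation}
\label{eq:exact}
\tilde f(x)=f_0(x)-\sum_{j=1}^N\chi_j\inner{w_j}{\bar x}.
\end{equation}
Here the vectors $w_j$ are fixed parts of the instance.

An instance is \emph{admissible} if its hidden positions are distinct and, in the exact model, $\norm{w_j}_2\leq2\sigma$ and $\norm{w_j}_\infty\leq\sigma^{-2}$ for all $j$. The next two lemmas are proved in the appendix.

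\begin{lemma}
\label{lem:adm}
There is an absolute constant $L_0\geq1$ such that every admissible instance has the following properties. Its sample functions are $L_0$-smooth and $L_0\sigma$-Lipschitz on $\Rd$, and $\abs{f+4}\leq L_0R^2/2$ on $\cK$. Every $x\in\cK$ with
\begin{equation}
\label{eq:succ}
\norm{\Grad(x,\nabla f(x),L_0)}_q\leq\tfrac18
\end{equation}
has $t_N>2k$ and $z_N\geq\frac34$.
\end{lemma}

Let $n\leq d$, and fix $n$ disjoint blocks of $b=\lfloor d/n\rfloor$ coordinates. A \emph{random transversal} contains one independent uniform element of each block.

\begin{lemma}
\label{lem:search}
Let $S$ be a random transversal, $\kappa=1/120$ and $m\leq\kappa^3\sigma^2/(36\alpha^2)$. A procedure adaptively chooses at most $2m$ vectors $v$ with $\norm{v}_2^2\leq36d/\sigma^2$. For each it observes $\alpha\inner{\mathbf 1_S}{v}+Z$ with a fresh $Z\sim\mathcal N(0,1)$. If it returns a set $I$ with $\abs{I}\leq\kappa b$, then $\Pr(\abs{S\cap I}>n/4)\leq1/10$.
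\end{lemma}

The following proposition shows that this cost is paid at a constant fraction of the links.

\begin{proposition}
\label{prop}
Let $d\geq\sigma^{13}$. In either model, for every randomised algorithm making $Q\leq cN\sigma^2/\alpha^2$ calls, there is an admissible instance on which its output satisfies \eqref{eq:succ} with probability less than $1/3$.
\end{proposition}
\begin{proof}
Since $\rho$ is known, we may assume that the algorithm queries $\tilde f$ at points of Euclidean norm at most $2\sigma$. We treat its output as one more call, and we extend the algorithm arbitrarily to transcripts that no admissible instance produces. Put $m=\lfloor\kappa^3\sigma^2/(36\alpha^2)\rfloor$. For small $c$ we have $Q+1\leq Nm/2$. By \eqref{eq:par}, each of $N$, $n$ and $\alpha^{-2}$ is at most $\sigma^2$. Hence $m\leq\sigma^4$ and $Q+1\leq\sigma^6$.

\emph{A random instance.} Draw the single positions uniformly from $\{1,\dots,d\}$ and the sets $S_j$ as random transversals, all independently. In the exact model, also draw independent $w_j\sim\mathcal N(0,\frac{\sigma^2}{d}I)$. Two hidden positions coincide with probability $\cO(N^2n^2/d)=\cO(1/\sigma)$. Chebyshev's inequality and the Gaussian tail bound give
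\[
\Pr(\norm{w_j}_2>2\sigma)\leq1/d,\qquad \Pr(\norm{w_j}_\infty>\sigma^{-2})\leq2d\,e^{-d/(2\sigma^6)} .
\]
So the instance is admissible with probability $1-\cO(1/\sigma)$. In the two-point model we replace the conditioned noise by unconditioned noise. The two can be coupled to agree on all calls except with probability $Q(1+(N+1)\sigma^4)/d=\cO(1/\sigma)$.

\emph{A censored oracle.} We run the algorithm in stages $1,\dots,N$. In stage $j$, calls are answered with $j$-censored values of \eqref{eq:two} or \eqref{eq:exact}. The stage ends with the first call that contains a point with $z_j>\frac14$. After stage $N$, the answers are uncensored.

By Lemma~\ref{lem:chain}, the event that a given call belongs to stage $j$, and its points on this event, are determined by $\cI_j$, $S_j$, the noise and the algorithm's coins. They are thus independent of the positions censored in that stage. A query point has at most $16\sigma^2$ coordinates above $\frac12$. Hence, except with probability
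\[
2(Q+1)\cdot2N\cdot16\sigma^2/d=\cO(1/\sigma),
\]
no call of any stage $j$ contains a $j$-early point. In that case the censored run and the true run coincide. By Lemma~\ref{lem:adm}, an output satisfying \eqref{eq:succ} on an admissible instance is $j$-early for all $j<N$ and has $z_N>\frac14$. Apart from the exceptional events, success therefore requires the censored run to finish all stages within $Q+1$ calls.

\emph{One stage.} Condition on the history up to the start of stage $j$ and on $\cI_j$. Reveal the vectors $w_i$ with $i<j$, or in the two-point model the variables $\zeta_i$ with $i\notin\{0,j\}$. The set $S_j$ is still a random transversal, and $w_j$ is still Gaussian. We show that each call before the last one of the stage can be simulated by two measurements as in Lemma~\ref{lem:search}.

In the exact model, Lemma~\ref{lem:chain} shows that an answer equals $-\chi_j\inner{2\alpha\mathbf 1_{S_j}+w_j}{\bar x}$ plus known terms. By Gram--Schmidt, it is determined by earlier measurements and by $\inner{2\alpha\mathbf 1_{S_j}+w_j}{e}$, for a unit vector $e$ orthogonal to the earlier ones. By rotation invariance, $\inner{w_j}{e}$ is a fresh $\mathcal N(0,\sigma^2/d)$ variable. So this is a measurement with $v=2\sqrt d\,e/\sigma$.

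In the two-point model, write $\chi(x)$ for the value of $\chi_j$ at $x$. Up to known terms, the answers are $Y(x)$ and $Y(x')$, where
\[
Y(x)=-2\alpha\chi(x)\inner{\mathbf 1_{S_j}}{\bar x}+\inner{w}{x}+\zeta_0+\zeta_j\chi(x).
\]
A combination $\gamma Y(x)+\gamma'Y(x')$ has mean $-2\alpha\inner{\mathbf 1_{S_j}}{u}$ and variance $\frac{\sigma^2}{d}(e_1^2+e_2^2+e_3^2)$, where $u=\gamma\chi(x)\bar x+\gamma'\chi(x')\bar x'$ and
\[
e_1=\norm{\gamma x+\gamma'x'}_2,\quad e_2=\sigma\abs{\gamma+\gamma'},\quad e_3=\sigma\abs{\gamma\chi(x)+\gamma'\chi(x')}.
\]
We use the identities
\begin{align*}
u&=\gamma\chi(x)(\bar x-\bar x')+(\gamma\chi(x)+\gamma'\chi(x'))\bar x',\\
\gamma(x-x')&=(\gamma x+\gamma'x')-(\gamma+\gamma')x'.
\end{align*}
The map $x\mapsto\bar x$ is $1$-Lipschitz and fixes $0$. Hence
\[
\norm{u}_2\leq e_1+2e_2+2e_3\leq3(e_1^2+e_2^2+e_3^2)^{1/2}.
\]
Now diagonalise the known covariance of the two answers. A combination of variance zero has $u=0$ and carries no information. The others, scaled to unit variance, are independent measurements with $\norm{v}_2^2=4\norm{u}_2^2\leq36d/\sigma^2$.

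Simulate $m$ calls in this way, without checking whether the stage has ended. The simulated query points are correct up to and including the last call of the stage. Let $I$ be the set of coordinates that exceed $\alpha/2$ in one of these points. Then $\abs{I}\leq32m\sigma^2/\alpha^2\leq32\sigma^8\leq\kappa b$. If the stage ends within $m$ calls, then $\abs{S_j\cap I}>n/4$. By Lemma~\ref{lem:search}, this has conditional probability at most $1/10$.

\emph{All stages.} To finish within $Nm/2$ calls, at least $N/2$ stages must end within $m$ calls each. By Markov's inequality, this has probability at most $1/5$. The success probability, averaged over admissible instances, is therefore at most $1/5+\cO(1/\sigma)<1/3$.
\end{proof}

Choosing the parameters gives our main result.

\begin{theorem}
\label{thm:lower}
There are absolute constants $c,c'>0$ with the following property. Let $q\in[2,\infty]$, $G\geq LD$, $B\geq LD^2$, $0<\epsilon\leq c'LD$ and $d\geq(G/\epsilon)^{13}$. Suppose a randomised algorithm returns an $(\epsilon,q)$-stationary point with probability at least $2/3$ on every instance with $h=0$ that satisfies Assumptions~\ref{asp:f} and~\ref{asp:K}.
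\begin{enumerate}[label=\alph*)]
\item With two-point calls, its worst-case number of calls is at least
\[
c\Big(\frac{G}{LD}\Big)^2\Big(\frac{LD}{\epsilon}\Big)^{\max\{4,3p\}}.
\]
\item Even if it need only succeed on instances with exact values, its worst-case number of evaluations is at least $c\,(LD/\epsilon)^{1+2p}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Rescale an admissible instance to
\[
x\mapsto\frac{LD^2}{L_0R^2}\big(f(Rx/D;\xi)+4\big)+\frac{LD^2}{2}.
\]
By Lemma~\ref{lem:adm}, the new samples are $L$-smooth and $(LD\sigma/R)$-Lipschitz, and their mean takes values in $[0,LD^2]$ on the ball of radius $D$. The gradient map is multiplied by $LD/(L_0R)$. So $(\epsilon,q)$-stationarity implies \eqref{eq:succ} whenever $R\leq LD/(8L_0\epsilon)$. In each case below, $N$ is the largest power of two satisfying this inequality. Then $R\asymp LD/\epsilon$, and $N$ and $\sigma$ are large if $c'$ is small. Also $\sigma\leq G/\epsilon$, so Proposition~\ref{prop} applies.

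a) Take $k=C_1$ and $\sigma=RG/(LD)$, so that $N\asymp R^2$. For the maximum norm choose $n=1$. The bound is then of order $R^2\sigma^2$, which gives the exponent $4$. It holds for every $q$, since $\norm{\cdot}_q\geq\norm{\cdot}_\infty$.

For the Euclidean norm choose $n=N$. Then $\alpha^{-2}=N$ and \eqref{eq:par} holds. The bound is of order $R^4\sigma^2$, which gives the exponent $6$. For general $q$, H\"older's inequality yields
\[
\norm{\cG(x)}_2^2\leq\norm{\cG(x)}_q^p\,\norm{\cG(x)}_1^{2-p}.
\]
An $(\epsilon,q)$-stationary point is thus $(\epsilon_2,2)$-stationary with $\epsilon_2^2=\epsilon^p(2LD)^{2-p}$. We have $\epsilon\leq\epsilon_2\leq\sqrt{2\epsilon LD}$, so the Euclidean bound applies after decreasing $c'$. It gives the exponent $3p$, because $(LD/\epsilon_2)^6\geq\frac18(LD/\epsilon)^{3p}$.

b) Take $k=N$, $\sigma=R=C_2N$ and $n=\lfloor(N/C_1)^p\rfloor$. Then $n\alpha^2\leq n\alpha=n^{1/p}\leq N/C_1$, so \eqref{eq:par} holds. Since $\alpha^{-2}=n^{2/q}\geq cN^{2(p-1)}$, the bound is of order $N^{1+2p}$.
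\end{proof}

\section{Matching Algorithms}
\label{sec4}
Both algorithms use gradient estimates $g$ that are accurate only in the maximum norm. To keep many small errors from adding up, a step pays for its $\ell_1$ length. For an accuracy $a>0$, define
\begin{equation}
\label{eq:step}
\begin{gathered}
y=\arg\min_{y'\in\cK}\,\inner{g}{y'}+h(y')+a\norm{y'-x}_1+\tfrac L2\norm{y'-x}_2^2,\\
\Delta=L(x-y).
\end{gathered}
\end{equation}

\begin{lemma}
\label{lem:step}
If $\norm{g-\nabla f(x)}_\infty\leq a$, then $\norm{\Delta-\cG(x)}_\infty\leq4a$, and
\[
F(x+s(y-x))\leq F(x)-\tfrac{s}{2L}\norm{\Delta}_2^2\qquad\text{for all }s\in[0,1].
\]
\end{lemma}
\begin{proof}
By optimality, $y=\proxi(x,g+av,L)$ for some $v$ with $\norm{v}_\infty\leq1$. Lemma~\ref{lem:map}a gives the first claim. Let $\Phi$ be the objective in \eqref{eq:step}, shifted so that $\Phi(x)=0$. Smoothness and the bound on $g$ give $F(y')-F(x)\leq\Phi(y')$. Strong convexity gives $\Phi(y)\leq-\frac L2\norm{y-x}_2^2$, and convexity gives $\Phi(x+s(y-x))\leq s\Phi(y)$.
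\end{proof}

We use the Rademacher estimator of \cite{sa}, with a tail bound in place of the variance bound.

\begin{lemma}
\label{lem:est}
Let every $f(\cdot;\xi)$ be $L$-smooth with $\norm{\nabla f(x;\xi)}_2\leq\Gamma$, and let $u$ be uniform on $\{\pm1\}^d$. Then
\[
\tfrac1\nu\big(f(x+\nu u;\xi)-f(x;\xi)\big)u=\nabla f(x)+X+e,
\]
where $\norm{e}_\infty\leq L\nu d/2$ and each $X_i$ is centred and sub-Gaussian with variance proxy $2\Gamma^2$. In particular, for $\nu=a/(Ld)$, an average of $\lceil16\Gamma^2a^{-2}\ln(2d/\delta')\rceil$ independent copies has error at most $a$ in the maximum norm with probability $1-\delta'$.
\end{lemma}
\begin{proof}
Put $X=\inner{\nabla f(x;\xi)}{u}u-\nabla f(x)$. Smoothness bounds $e$. We have
\[
X_i=\big(\partial_if(x;\xi)-\partial_if(x)\big)+\sum_{j\neq i}\partial_jf(x;\xi)\,u_ju_i .
\]
By Hoeffding's lemma, the first term has proxy $\Gamma^2$, and so does the second conditionally on $\xi$. A union bound over the coordinates gives the last claim.
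\end{proof}

\subsection{Two Points per Sample}
A fixed accuracy is wasteful for $q>2$. Algorithm~\ref{alg} tries cheap estimates first, and accepts a step only if its progress pays for the estimate.

\begin{algorithm}
\caption{Zeroth-Order Proximal Descent with Increasing Accuracy}
\label{alg}
\begin{algorithmic}
\Require $0<\beta<LD$ and $\delta\in(0,\frac12]$
\State $J\gets\lceil\log_8(LD/\beta)\rceil$,\quad $\delta'\gets\delta/(2LB/\beta^2+J+1)$,\quad $x\gets0$,\quad $l\gets0$
\While{$l\leq J$}
\State Estimate $\nabla f(x)$ to accuracy $a_l=2^{-l}\beta$ by Lemma~\ref{lem:est} with $\Gamma=G$
\State Compute $y$ and $\Delta$ from \eqref{eq:step} with $a=a_l$
\State \textbf{if} $\norm{\Delta}_2\geq2^l\beta$ \textbf{then} $x\gets y$, $l\gets0$ \textbf{else} $l\gets l+1$
\EndWhile
\State \textbf{Return} $x$
\end{algorithmic}
\end{algorithm}

In the next two theorems, $0<\epsilon\leq LD$, $\delta\in(0,\frac12]$ and $\Lambda=\ln(2dLB/(\epsilon^2\delta))$. A run that exceeds the stated number of calls is stopped and counted as a failure.

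\begin{theorem}
\label{thm:two}
Under Assumptions~\ref{asp:f} and~\ref{asp:K}, for $q\in[2,\infty]$ with $q\neq4$ and a suitable $\beta$, Algorithm~\ref{alg} returns an $(\epsilon,q)$-stationary point with probability $1-\delta$ after
\[
\cO_q\Big(\frac{B}{LD^2}\Big(\frac{G}{LD}\Big)^2\Big(\frac{LD}{\epsilon}\Big)^{\max\{4,3p\}}\Lambda\Big)
\]
two-point calls. For $q=4$, the same holds with an additional factor $\ln(2LD/\epsilon)$.
\end{theorem}
\begin{proof}
Suppose the estimates are accurate. A step accepted at level $l$ lowers $F$ by at least $4^l\beta^2/(2L)$, by Lemma~\ref{lem:step}. Thus $\sum4^l\leq2LB/\beta^2$, where the sum runs over accepted steps. Such a step uses $l+1\leq4^l$ estimates, so at most $2LB/\beta^2+J+1$ estimates are made in all. By a union bound, all are accurate with probability $1-\delta$.

Going through levels $0,\dots,l$ costs $\cO(4^lG^2\beta^{-2}\ln(2d/\delta'))$ calls. The last pass has $4^J\leq4(LD/\beta)^{2/3}\leq4LB/\beta^2$. The total is therefore
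\begin{equation}
\label{eq:cost}
\cO\big(LBG^2\beta^{-4}\ln(2d/\delta')\big).
\end{equation}

At the returned point, $\norm{\Delta}_2<4^la_l$ holds at every level $l\leq J$. By Lemma~\ref{lem:step}, fewer than $16^l$ coordinates of $\cG(x)$ have magnitude at least $5a_l$. In particular, $\norm{\cG(x)}_\infty<5\beta$. For finite $q$ and $1\leq l\leq J$, the coordinates with magnitude in $[5a_l,10a_l)$ contribute at most $16^l(10a_l)^q$ to $\norm{\cG(x)}_q^q$. Those below $5a_J$ contribute at most $(5a_J)^{q-1}2LD\leq16^J(10a_J)^q$, because $LD\leq16^Ja_J$. Hence
\[
\norm{\cG(x)}_q^q\leq2(10\beta)^q\sum_{l=1}^J2^{(4-q)l}.
\]
This bounds $\norm{\cG(x)}_q$ by $\cO_q(\beta)$ for $q>4$, by $\cO(\beta J^{1/4})$ for $q=4$, and by $\cO_q(LD(\beta/(LD))^{4/(3p)})$ for $q<4$. Choose $\beta$ to be a small multiple of $\epsilon$, of $\epsilon/\ln^{1/4}(2LD/\epsilon)$, or of $LD(\epsilon/(LD))^{3p/4}$, respectively, and substitute into \eqref{eq:cost}.
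\end{proof}

For $q=2$, the theorem extends to every convex $h$ and every closed convex $\cK$ inside the ball, starting from any point of $\cK$. The descent inequality of Lemma~\ref{lem:step} is unchanged. At level $J$, Lemma~\ref{lem:map}b gives $\norm{\cG(x)}_2\leq2^J\beta+2\sqrt{LDa_J}\leq3\cdot2^J\beta$, which is the bound used above up to a constant.

\subsection{Four Points per Sample}
With four points, differences of gradients can be estimated on a common sample, as in SPIDER \cite{spider}. The result applies in particular to exact values.

\begin{theorem}
\label{thm:four}
Under Assumptions~\ref{asp:f} and~\ref{asp:K}, for every $q\in[2,\infty]$, an $(\epsilon,q)$-stationary point can be found with probability $1-\delta$ using
\[
\cO\Big(\frac{B}{LD^2}\Big(\frac{G}{LD}\Big)^2\Big(\frac{LD}{\epsilon}\Big)^{1+2p}\Lambda\Big)
\]
four-point calls.
\end{theorem}
\begin{proof}
Set
\[
a=\frac{LD}{2}\Big(\frac{\epsilon}{4LD}\Big)^p,\quad P=\lceil G/\epsilon\rceil,\quad T=\lfloor8LB/\epsilon^2\rfloor+1,\quad \nu=\frac{a}{2PLd},
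\]
and start from $x_0=0$. Given an estimate $g_t$, compute $y_t$ and $\Delta_t$ from \eqref{eq:step}. Return $x_t$ if $\norm{\Delta_t}_2\leq\epsilon/2$. Otherwise put $x_{t+1}=x_t+\frac{\epsilon}{2\norm{\Delta_t}_2}(y_t-x_t)$, a step of Euclidean length $\epsilon/(2L)$.

If $P$ divides $t$, let $g_t$ be an average of $m_0=\lceil CG^2\Lambda/a^2\rceil$ estimates from Lemma~\ref{lem:est}. Otherwise add to $g_{t-1}$ an average of $m_1=\lceil CP\epsilon^2\Lambda/a^2\rceil$ estimates for the function $v\mapsto f(x_t+v;\xi)-f(x_{t-1}+v;\xi)$ at $v=0$. This function is $2L$-smooth and its gradient has norm at most $\epsilon/2$.

Each coordinate of $g_t-\nabla f(x_t)$ is a term of size at most $PL\nu d=a/2$ plus a martingale with variance proxy $2G^2/m_0+P\epsilon^2/(2m_1)$. For large $C$, all estimates with $t<T$ thus have error at most $a$ with probability $1-\delta$. By Lemma~\ref{lem:step}, every step then lowers $F$ by more than $\epsilon^2/(8L)$, so the method returns some $x_t$ with $t<T$. Interpolating $\cG(x_t)-\Delta_t$ between $\ell_\infty$ and $\ell_1$ gives
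\[
\norm{\cG(x_t)}_q\leq\norm{\Delta_t}_2+(4a)^{1/p}(2LD)^{1/q}\leq\epsilon .
\]
The number of calls is at most $(T/P+1)m_0+Tm_1=\cO((LBG/\epsilon+G^2)\Lambda/a^2)$, which is within the stated bound.
\end{proof}

\section{Conclusion}
\label{sec5}
Under Assumptions~\ref{asp:f} and~\ref{asp:K} and in high dimension, the rate $\ln d/\epsilon^4$ extends to the Euclidean gradient map under two-point feedback when the map is measured in $\ell_q$ with $q>4$. It extends with one more logarithm at $q=4$, and fails by a power of $\epsilon$ for $2\leq q<4$. In the Euclidean norm, the optimal exponents are $6$ for two points and $5$ for four points or exact values. For $B=LD^2$, the two-point bounds match in all of $G$, $L$, $D$ and $\epsilon$, up to logarithms.

We have not determined the logarithmic factors, the complexity with three points per sample, or the range $q<2$. The condition $d\geq(G/\epsilon)^{13}$ has not been optimised. Comparing Theorem~\ref{thm:two} with the $\cO(d/\epsilon^4)$ of ZO-PSGD suggests that the exponent $6$ sets in already when $d$ is about $\epsilon^{-2}$, but we have no proof of this.

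\appendix
\section{Missing Proofs}
\subsection{Proof of Lemma~\ref{lem:map}}
\begin{proof}
a) Let $u_i(\gamma)$ minimise $\gamma s+h_i(s)+\frac\eta2(s-x_i)^2$ over $s\in\mathbb{R}$. The function $u_i$ is nonincreasing and $\frac1\eta$-Lipschitz. If $\gamma=g_i$ and the term $\lambda\abs{s}$ with $\lambda\geq0$ is added, the minimiser $y_i(g,\lambda)$ is the median of $u_i(g_i+\lambda)$, $0$ and $u_i(g_i-\lambda)$. Thus
\[
\abs{y_i(g,\lambda)}=\max\{u_i(g_i+\lambda),\,0,\,-u_i(g_i-\lambda)\}.
\]
By Lagrange duality, $\proxi(x,g,\eta)=y(g,\lambda(g))$, where $\lambda(g)$ is the least $\lambda\geq0$ with $\norm{y(g,\lambda)}_1\leq D$. Put $e=\norm{g-g'}_\infty$. Monotonicity gives $\abs{y_i(g',\lambda+e)}\leq\abs{y_i(g,\lambda)}$. By symmetry, $\abs{\lambda(g)-\lambda(g')}\leq e$. The arguments of $u_i$ therefore change by at most $2e$, and the median changes by at most $2e/\eta$.

b) Let $v$ be the difference of the two maps. Firm nonexpansiveness of the proximal operator gives $\norm{v}_2^2\leq\inner{v}{g-g'}$, and we have $\norm{v}_1\leq2\eta D$.

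c) The projection $\Pi$ onto $\cK$ is continuous and piecewise affine. Each linear part is either the identity or of the form $v\mapsto v_S-s\inner{s}{v}/\abs{S}$, where $s$ is a sign vector supported on a set $S$. By H\"older's inequality, $\norm{s}_q\abs{\inner{s}{v}}\leq\abs{S}\norm{v}_q$. So $\Pi$ is $2$-Lipschitz in $\ell_q$.

Write $y_\eta=\Pi(x-g/\eta)$ and $\cG_\eta=\eta(x-y_\eta)$. The vector $\cG_\eta-g$ is normal to $\cK$ at $y_\eta$, and so $y_\eta=\Pi(y_\eta+\cG_\eta-g)$. Hence
\[
\norm{y_1-y_\eta}_q\leq2\norm{x-y_\eta-\cG_\eta}_q=2(1-1/\eta)\norm{\cG_\eta}_q .
\]
Adding $\norm{x-y_\eta}_q=\norm{\cG_\eta}_q/\eta$ proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}
\begin{proof}
The gradient of $U$ is $1$-Lipschitz. The terms of $W$ depend on disjoint sets of coordinates. In the Hessian of one term, the entry for $t_j$ is $\cO(n\alpha^2/k^2)$, the mixed row has Euclidean norm $\cO(\sqrt n\alpha/k)$, and the block for $S_j$ is diagonal and bounded. By \eqref{eq:par}, all three are $\cO(1)$.

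For $V$, fix a Euclidean unit vector $v$. Let $v_l$ be the largest magnitude of $v$ on the nodes of height $l$, so that $\sum_lv_l^2\leq1$. Let $A_l$ and $A_l'$ be the largest magnitudes of the first and second derivatives in direction $v$ among the values at height $l$.

The gradient of $z_j$ has norm $\cO(1/(\sqrt n\alpha))$, and its Hessian has norm $\cO(1/(n\alpha^2))$. Also $\omega'_{1/k,k}\leq5$. Hence $A_0,A_0'\leq C$. Now differentiate \eqref{eq:node}. The derivatives of the children enter through a convex combination and through the cross term with $\lambda_j$. Using $M_{l-1}\leq Cr_l^2$, we get
\[
A_l\leq A_{l-1}+Cr_lv_l,\qquad
A_l'\leq A_{l-1}'+Cv_l^2+C\,\frac{v_l}{r_l}A_{l-1}.
\]
Therefore
\[
A_H'\leq C+C\sum_lv_l^2+C\sum_l2^{-l/2}v_l+C\sum_{i<l}2^{(i-l)/2}v_iv_l\leq C .
\]
In the last sum, we applied the Cauchy--Schwarz inequality for each fixed value of $l-i$.

At $x=0$ the walk ends in leaf $1$. There $\Psi(0)=\varphi(0)=4$, and the only nonzero partial derivative is $\partial V/\partial t_1=2$.
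\end{proof}

\subsection{Proof of Lemma~\ref{lem:adm}}
\begin{proof}
We first show that, on the Euclidean ball of radius $2\sigma$, the gradient of $\tilde f$ is $C$-Lipschitz and has norm at most $C\sigma$. For $f_0$, this follows from Lemma~\ref{lem:smooth}. For the noise in \eqref{eq:two}, it holds because the $\chi_j$ depend on distinct coordinates, $\abs{\zeta_j}\leq1$, $\norm{w}_2\leq2\sigma$ and $\sqrt N\leq\sigma$.

Let $E$ be the sum in \eqref{eq:exact}, and recall that $\sigma=R=C_2k$ in this model. At any point of the ball, at most $4C_2^2$ indices have $t_j>k$. The other terms vanish together with their first two derivatives. One term has gradient norm $\cO(\sigma^2/k+\sigma)=\cO(\sigma)$. Its Hessian has norm
\[
\cO(\sigma^2/k^2+\sigma/k+\norm{w_j}_\infty/\alpha)=\cO(1),
\]
since $\alpha\geq1/\sigma$.

The radial map has first derivative of norm at most $1$ and second derivative of norm at most $C/\sigma$, uniformly in $d$. So $\tilde f\circ\rho$ is $C\sigma$-Lipschitz and $C$-smooth on $\Rd$. On $\cK$, the gradient of the mean $f$ has norm at most $CR$ in both models, and $f(0)=-4$. A large enough $L_0$ thus gives the first claims.

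Finally, \eqref{eq:succ} and Lemma~\ref{lem:map}c give $\norm{\Grad(x,\nabla f(x),1)}_q\leq\frac14$. In the two-point model, $\nabla f=\nabla f_0$ on $\cK$. In the exact model, $\abs{\inner{w_j}{\bar x}}\leq R\sigma^{-2}$ on $\cK$, and so
\[
\norm{\nabla E(x)}_\infty\leq C\sigma^{-2}\leq\frac{1}{32R}.
\]
By Lemma~\ref{lem:map}b, replacing $\nabla f$ by $\nabla f_0$ changes the map by at most $\frac14$ in $\ell_2$, and hence in $\ell_q$. In both models, Lemma~\ref{lem:end} applies.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:search}}
\begin{proof}
We may fix the coins of the procedure. The squared norms of its vectors sum to at most $\mathcal E=72md/\sigma^2$. Call a block \emph{heavy} if its share of this sum exceeds $\mathcal E/(\kappa n)$. In every run, at most $\kappa n$ blocks are heavy.

Fix a block and the elements of $S$ in all other blocks. Modify the procedure so that it stops and returns the empty set just before a measurement that would make this block heavy. Let $P_i$ be the law of the modified transcript when the element of $S$ in the block is $i$. Let $P_0$ be its law when this element is deleted. By the chain rule for the Kullback--Leibler divergence,
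\[
\mathrm{KL}(P_0\,\|\,P_i)=\frac{\alpha^2}{2}\,\Ex_0\sum_vv_i^2,
\]
where the sum runs over the measurements made. Average over the $b$ choices of $i$ and use $nb\geq d/2$. This gives
\[
\frac1b\sum_i\mathrm{KL}(P_0\,\|\,P_i)\leq\frac{\alpha^2\mathcal E}{2\kappa nb}\leq\frac{72m\alpha^2}{\kappa\sigma^2}\leq2\kappa^2 .
\]
By the inequalities of Pinsker and Jensen,
\[
\frac1b\sum_iP_i(i\in I)\leq\frac1b\sum_iP_0(i\in I)+\kappa\leq2\kappa .
\]
So, in the original procedure, the probability that the block is not heavy and its element lies in $I$ is at most $2\kappa$. Summing over the blocks and adding the heavy ones gives $\Ex\abs{S\cap I}\leq3\kappa n$. Markov's inequality bounds the probability in the lemma by $12\kappa=1/10$.
\end{proof}
\end{document}
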